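# CONVEX EXACT PENALTY FUNCTIONS AT SINGULAR MINIMA UNDER CURVED EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

At a nonsingular minimum of $f$ subject to $h=0$, the classical functions $F=f+\tilde\mu^Th+ch^Th$ are locally convex for large $c$. Glad showed that Fletcher's multiplier function $\tilde\mu$ also turns a singular minimum into a local minimum of $F$. This paper asks whether a multiplier function can restore the convexity as well. Assume $C^{3,1}$ data, constraints of full rank and a feasible set of dimension at least two. Then convexity can be restored for every objective with a local minimum at a given point if and only if some linear objective has a nonsingular minimum there. In that case $\tilde\mu$ can be taken Lipschitz and $F$ of class $C^{1,1}$. In general $\tilde\mu$ cannot be differentiable and $F$ cannot be twice differentiable. A global criterion is given for smooth compact feasible sets.

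## 1. INTRODUCTION.

When the second order sufficient condition holds, a modified Lagrangian has two useful properties: the constrained minimum is one of its stationary points, and it is convex around that point. Glad [1] studied what remains at a singular minimum, where the condition fails. He found that a constant multiplier may fail to give even a local minimum, while Fletcher's multiplier function always gives one.

The question taken up here is whether convexity can be recovered too. For linear constraints it cannot in general, since a function need not be convex near a degenerate minimum. It turns out that curvature of the constraints removes this obstacle, however degenerate the minimum is, provided that the multiplier function is allowed to be nondifferentiable.

The construction is given in section 4. Section 5 shows that the curvature condition is necessary when the feasible set has dimension at least two, and that the smoothness obtained is the best possible. The main result is Theorem 5.2.

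## 2. STATEMENT OF THE PROBLEM.

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, be at least of class $C^2$, and consider

(P) minimize $f(x)$ on $M=\{x\mid h(x)=0\}$.

Subscripts denote derivatives, gradients are rows, and inequalities between symmetric matrices refer to their quadratic forms. For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, the class $\mathrm{Lip}(s)$ consists of the $C^k$ functions whose derivatives of order $k$ are locally Hölder continuous with exponent $\alpha$. Thus $\mathrm{Lip}(2)=C^{1,1}$ and $\mathrm{Lip}(4)=C^{3,1}$.

A point $x^*\in M$ is *regular* if $h_x(x^*)$ has rank $m$. A regular local minimum has a unique Lagrange multiplier $\mu^*$. The minimum is *nonsingular* if $(f+\mu^{*T}h)_{xx}(x^*)$ is positive definite on $\ker h_x(x^*)$, and *singular* otherwise.

A *multiplier function* will mean any function $\tilde\mu$ that is defined near $x^*$, is continuous at $x^*$, and has $\tilde\mu(x^*)=\mu^*$. For such a function

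$$F(x)=f(x)+\tilde\mu^T(x)h(x)+c\,h^T(x)h(x)\tag{2.1}$$

agrees with $f$ on $M$ and is differentiable at $x^*$, with $F_x(x^*)=0$. The multiplier function is said to *convexify* (P) if, for some $c$, $F$ is convex in a neighbourhood of $x^*$. Then $x^*$ minimizes $F$ in that neighbourhood.

The following curvature condition at a regular point $x^*$ involves only the constraints.

**(C)** For some $\eta\in\mathbb R^m$, the matrix $(\eta^Th)_{xx}(x^*)$ is positive definite on $\ker h_x(x^*)$.

Equivalently, some linear objective, namely $-\eta^Th_x(x^*)x$, has a nonsingular minimum at $x^*$.

## 3. A SURVEY OF EARLIER RESULTS.

### 3.1. Constant Multipliers.

At a nonsingular minimum, $\tilde\mu=\mu^*$ gives $F_{xx}(x^*)>0$ for large $c$; see Hestenes [2]. Rockafellar [3] showed that a local convex-concave saddle point of the augmented Lagrangian, for large $c$, is equivalent to a weaker condition called variational sufficiency. That condition does not follow from local minimality. In Glad's example $f=x_2^4+x_1x_2$, $h=x_1$, the constant multiplier does not give a local minimum for any $c$.

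### 3.2. Multiplier Functions.

Fletcher [4] introduced the choice $\tilde\mu=-(h_xh_x^T)^{-1}h_xf_x^T$. Mårtensson [5] considered general twice differentiable multiplier functions. For singular minima he gave a condition under which $F_{xx}\ge0$ at the single point $x^*$. Glad [1, Theorem 4.1] proved that Fletcher's choice, with $c$ large, makes every regular local minimum a local minimum of $F$. Neither result gives convexity. For convex programs, Srivastava and Cortés [6] show that Fletcher's function need not be convex, and give sufficient conditions for it to be so.

### 3.3. Convex Extensions.

Condition (C) is the local form of the strict convexity studied by Ghomi [7]. Under (C) it is easy to extend $f|_M$ locally to a convex function, by adding a large multiple of a strongly convex function that vanishes on $M$. But this in general destroys stationarity at $x^*$.

Caffarelli, Nirenberg and Spruck [8] proved that $C^{3,1}$ boundary data on a uniformly convex $C^{3,1}$ domain have a $C^{1,1}$ convex envelope; see also [9]. The same exponents will appear below. The envelope, however, is defined on only one side of the boundary, and its gradient need not vanish at a minimum. Azagra and Mudarra [10] characterize the prescribed values and gradients that admit a convex $C^{1,1}$ extension. In the present problem the normal derivatives along $M$ are the multipliers, and they have to be found.

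Fefferman and Phong [11] showed that a nonnegative $C^{3,1}$ function is locally a sum of squares of $C^{1,1}$ functions; see [12] for this form of their lemma. The case $p=2$ of Lemma 4.1 is, apart from its constant, a known consequence. Their decomposition could also be used to obtain a convex $C^{1,1}$ function $F$, by treating each square as in the example below. The construction given here also controls the set of minima, covers Hölder data, and gives constants independent of the dimension on the sphere. It borrows two standard devices: the regularized maximum, and smooth convex functions with a prescribed set of minima [13].

## 4. CONSTRUCTION OF CONVEXIFYING MULTIPLIER FUNCTIONS.

The mechanism can be seen in the example

$$f=(x_2-x_1^2)^2+x_1^4,\qquad h=x_1^2+x_2^2-x_3,\qquad x^*=0 .$$

For a smooth $\tilde\mu$ one has $F_{x_1x_1}=-4s+2\tilde\mu$ at the point $(0,s,s^2)$. The constant multiplier is $0$, and Fletcher's multiplier there is $-4s^2/(1+4s^2)$. Hence neither convexifies the problem. Now write $a_+=\max(a,0)$, and take $c=0$ and $\tilde\mu=2\int_0^1(x_2-x_1^2+th)_+\,dt$. Then

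$$F=(x_2+x_2^2-x_3)_+^2+(x_1^2-x_2)_+^2+x_1^4 ,$$

which is convex. The curvature of $h$ has been added to a square root of a term of the objective. Squaring afterwards restores stationarity.

### 4.1. Two Lemmas.

**Lemma 4.1.** Let $1<p\le2$, and let $g\ge0$ be a compactly supported function of class $\mathrm{Lip}(2p)$ on $\mathbb R^n$. Choose $A$ so that, for all $x$, all unit vectors $e$ and all real $t$, $g(x+te)$ differs by at most $A|t|^{2p}$ from its Taylor polynomial in $t$ of degree $\lceil 2p\rceil-1$. Put $\psi=g^{1/p}$. Wherever $g>0$,

$$-K_0I\le\psi_{xx}\le p^{-1}\psi^{1-p}g_{xx},$$

where $K_0=2A+4\sqrt A$ if $p<2$, and $K_0=2\sqrt A$ if $p=2$.

Proof: The upper bound follows by differentiation. For the lower bound, put $r=g(x)^{1/(2p)}$ and write the Taylor polynomial of $g(x+r\tau e)/g(x)$ as $1+b_1\tau+b_2\tau^2+b_3\tau^3$. The remainder is at most $A|\tau|^{2p}\le A(\delta\tau^2+\tau^4)$, where $\delta=1$ if $p<2$ and $\delta=0$ if $p=2$. Hence the polynomial

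$$1+b_1\tau+(b_2+\delta A)\tau^2+b_3\tau^3+A\tau^4$$

is nonnegative on $\mathbb R$. It therefore equals $|1+\alpha\tau+\beta\tau^2|^2$ for some complex $\alpha,\beta$. Comparison of coefficients gives $b_1=2\operatorname{Re}\alpha$, $|\beta|^2=A$ and

$$b_2+\delta A=|\alpha|^2+2\operatorname{Re}\beta\ge b_1^2/4-2\sqrt A .$$

Since $(p-1)/(2p)\le1/4$,

$$e^T\psi_{xx}(x)e=\frac2p\Big(b_2-\frac{p-1}{2p}b_1^2\Big)\ge-\frac2p\big(\delta A+2\sqrt A\big)\ge-K_0 .\qquad\square$$

Fix a $C^\infty$ convex function $\sigma$ with $\sigma(t)=1$ for $t\le1/2$ and $\sigma(t)=t$ for $t\ge3/2$. The regularized maximum is defined by

$$S(a,b)=b\,\sigma(a/b)\quad(b>0),\qquad S(a,0)=a_+ .$$

**Lemma 4.2.** Let $u$ and $v\ge0$ be convex functions on an open convex set. Then $W=S(u,v)$ is convex, and $\max(u,v)\le W\le\frac32\max(u,v)$. Suppose further that $v(x)>0$, that $v$ is $C^2$ near $x$, and that $v_{xx}(x)>0$.

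(i) If $u(x)<v(x)/2$, then $W=v$ near $x$.

(ii) If $u(x)\ge v(x)/2$, $u$ is $C^2$ near $x$ and $u_{xx}(x)>0$, then $W$ is $C^2$ near $x$. At $x$ one has $W_{xx}>0$ and

$$W\|W_{xx}\|\le C_0\big(u\|u_{xx}\|+v\|v_{xx}\|+\|u_x\|^2+\|v_x\|^2\big),$$

where $C_0$ depends only on $\sigma$.

Proof: The function $S$ is the perspective of $\sigma$, extended by continuity, so it is convex. With $t=a/b$, its partial derivatives are $\sigma'(t)$ and $\sigma(t)-t\sigma'(t)$. They lie in $[0,1]$ and do not vanish together. Thus $S$ is nondecreasing in both variables, and $W$ is convex. The bounds on $W$ and statement (i) follow from the definition. In case (ii), with $t=u/v$,

$$W_{xx}=\sigma'u_{xx}+(\sigma-t\sigma')v_{xx}+\frac{\sigma''}{v}(u_x-tv_x)^T(u_x-tv_x)>0 .$$

If $t\ge3/2$, then $W=u$ and $W_{xx}=u_{xx}$ at $x$. Otherwise $u$, $v$ and $W$ are within a factor 3 of one another. The estimate follows in both cases. $\square$

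### 4.2. The Construction.

**Theorem 4.1.** Let $1<p\le2$ and $f,h\in\mathrm{Lip}(2p)$. Let $B$ be an open ball or all of $\mathbb R^n$, with $M\cap\bar B$ compact and nonempty. Let $f^*$ be the least value of $f$ on $M\cap\bar B$, let $Z$ be the set where it is attained, and let $H$ be the convex hull of $Z$. Assume that

(a) every point of $Z$ is a regular local minimum of (P);

(b) there is a $C^2$ function $\eta:\mathbb R^n\to\mathbb R^m$ such that $\rho=\eta^Th$ satisfies $\rho_{xx}>0$ on $\bar B$.

Then for any given $c$ there is a function $\tilde\mu\in\mathrm{Lip}(p-1)$ on $B$ for which (2.1) has the following properties on $B$.

(i) $F$ is convex and of class $\mathrm{Lip}(p)$.

(ii) $F\ge f^*$, with equality exactly at the points of $H$.

(iii) Outside $H$, $F$ is $C^2$ and $F_{xx}>0$.

(iv) At each point of $Z\cap B$, $\tilde\mu$ equals the Lagrange multiplier.

Proof: *1) A nonnegative extension.* Near a regular point there are coordinates $(y,w)$ of class $\mathrm{Lip}(2p)$ with $w=h(x)$. In these coordinates every $C^1$ function $\phi$ satisfies

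$$\phi(y,w)=\phi(y,0)+\Big(\int_0^1\phi_w(y,tw)\,dt\Big)w .\tag{4.1}$$

Near a point of $Z$, the function $f(y,0)-f^*$ is nonnegative by (a). Near any other point of $M\cap\bar B$, the function $f-f^*$ is positive. Combine finitely many of these functions, using smooth, nonnegative, compactly supported weights whose sum is 1 near $M\cap\bar B$. The result is a compactly supported $g\ge0$ of class $\mathrm{Lip}(2p)$. By (4.1),

$$g=f-f^*+\lambda^Th\quad\text{near }M\cap\bar B,\qquad\lambda\in C^1 .\tag{4.2}$$

*2) A convex root.* Let $\psi$ and $K_0$ be as in Lemma 4.1. Choose $K>0$ with $K\rho_{xx}>K_0I$ on $\bar B\cap\operatorname{supp}g$, and put

$$u=\psi+K\rho .$$

At points of $B$ where $\psi>0$, the function $u$ is $C^2$ and $u_{xx}>0$. Where $\psi=0$, it is touched from below by $K\rho$. Consequently, $u$ minus an affine function cannot have an interior maximum along a segment in $B$. Thus $u$ is convex on $B$, and by continuity on $\bar B$. Both $u$ and $\rho$ vanish on $Z$, so both are nonpositive on $H$.

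*3) A small convex function that vanishes exactly on $H$.* Enumerate the open balls $B_j=\{\|x-a_j\|<r_j\}$, $j\ge1$, that have rational centre and radius and contain $H$. Every point outside $H$ lies outside some $\bar B_j$. Let $\theta$ be smooth, with $\theta=0$ on $(-\infty,0]$ and $\theta',\theta''>0$ on $(0,\infty)$. Put

$$V(x)=\sum_j\varepsilon_j\,\theta\big(\|x-a_j\|^2-r_j^2\big).$$

Take $\varepsilon_j>0$ so small that the $j$-th term has $C^j$ norm at most $2^{-j}$ on $\{\|x\|\le j\}$, and is at most $2^{-j-1}\psi$ on $M\cap\bar B$. The latter is possible because $\psi$ is positive on the compact set $(M\cap\bar B)\setminus B_j$. Then $V$ is smooth and convex, and vanishes on $H$. Outside $H$ it satisfies $V>0$ and $V_{xx}>0$. On $M\cap\bar B$ it satisfies $V\le\psi/2$.

*4) Definition of $F$.* Put

$$R=S(4K\rho,V),\qquad U=S(u,R),\qquad F=f^*+U^p .\tag{4.3}$$

These functions are convex on $B$. On $H$ one has $R=U=0$, and outside $H$ one has $U\ge R\ge V>0$. This gives (ii). At a point of $(M\cap B)\setminus Z$ one has $u=\psi>0$ and $R=V\le u/2$, so $U=u$ in a neighbourhood. Hence $F=f$ on $M\cap B$.

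*5) Smoothness.* Let $D\subset B$ be compact and convex. The convex functions above have a common Lipschitz constant $\ell>0$ near $D$. By Lemma 4.2, $R$ is $C^2$ with $R_{xx}>0$ on $B\setminus H$, and $R\|R_{xx}\|$ is bounded on $D\setminus H$.

The same holds for $U$. Indeed, let $x\in D\setminus H$. If $u(x)<R(x)/2$, then $U=R$ near $x$. Otherwise $u\ge R/2\ge2K\rho$ at $x$, which gives $K\rho\le\psi$ and $0<u\le2\psi$. In particular $\psi(x)>0$. Step 2 and Lemma 4.1 then give $u_{xx}>0$ and

$$u\|u_{xx}\|\le2\psi^{2-p}\|g_{xx}\|+2K\psi\|\rho_{xx}\| .\tag{4.4}$$

The right side is bounded on $D$, so Lemma 4.2 (ii) proves the claim.

Property (iii) follows, and so do the estimates

$$\|F_x\|\le p\ell U^{p-1},\qquad\|F_{xx}\|\le pU^{p-2}\big(U\|U_{xx}\|+\ell^2\big)\le C_1U^{p-2}\tag{4.5}$$

on $D\setminus H$. On $D\cap H$ the function $F$ is differentiable with $F_x=0$, because $U$ is Lipschitz and $p>1$.

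Take $x,x'\in D$ at distance $\delta>0$. If $U(x)\le2\ell\delta$, then $U\le3\ell\delta$ at both points, and both gradients of $F$ are $O(\delta^{p-1})$. Otherwise $U>\ell\delta$ on the segment between the points, and $F_{xx}=O(\delta^{p-2})$ there. In both cases $\|F_x(x)-F_x(x')\|=O(\delta^{p-1})$, uniformly on $D$. This proves (i).

*6) The multiplier function.* Near every point of $B$ one can write $F-f=\kappa^Th$ with $\kappa\in\mathrm{Lip}(p-1)$. Near an infeasible point, take $\kappa=(F-f)h/\|h\|^2$. Near a point of $Z$, apply (4.1) to $F-f$. Near any other feasible point, $U=\psi+K\rho$ with $\psi>0$, and by (4.2) one may take

$$\kappa=\lambda+pK\eta\int_0^1(\psi+tK\rho)^{p-1}dt .$$

A partition of unity gives one such $\kappa$ on all of $B$. With $\tilde\mu=\kappa-ch$, the functions in (2.1) and (4.3) coincide. On $Z\cap B$ one has $0=F_x=f_x+\tilde\mu^Th_x$, which is (iv). $\square$

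**Corollary.** Let $1<p\le2$ and $f,h\in\mathrm{Lip}(2p)$, and let (C) hold at a regular local minimum $x^*$. Then some $\tilde\mu\in\mathrm{Lip}(p-1)$ convexifies (P), with $F\in\mathrm{Lip}(p)$. If the minimum is strict, $F$ can moreover be taken $C^2$ with $F_{xx}>0$ in a punctured neighbourhood of $x^*$.

Proof: Apply the result of Hestenes in 3.1 to the linear objective in (C). It shows that $\rho=(\eta+c_1h)^Th$ has $\rho_{xx}(x^*)>0$ for large $c_1$. Theorem 4.1 then applies to any sufficiently small ball centred at $x^*$. $\square$

### 4.3. Global Consequences.

The next proof uses the following theorem of Ghomi [7, Theorem 1.1.1]. Let $M$ be a compact $C^\infty$ submanifold. Suppose that through each of its points there is a hyperplane which has nondegenerate contact with $M$ and leaves the rest of $M$ strictly on one side. Then $M$ lies on the boundary of a convex body, this boundary being a $C^\infty$ hypersurface of positive curvature.

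**Theorem 4.2.** Let $h\in C^\infty$, and let $M$ be compact, nonempty and regular at every point. The following are equivalent.

(a) Each point of $M$ is the unique global minimum on $M$ of some linear function, and this minimum is nonsingular.

(b) For every $f\in C^{3,1}$, the conclusions of Theorem 4.1 hold with $p=2$ and $B=\mathbb R^n$.

Proof: Assume (a). Place the origin inside the convex body given by Ghomi's theorem, and let $\nu$ be the Minkowski functional of the body. Away from the origin, $\nu^2$ is smooth with a positive definite Hessian. For small $\varepsilon>0$, the function

$$\rho=S\big(\nu^2,\varepsilon(1+\|x\|^2)\big)-1$$

is smooth and vanishes on $M$, and $\rho_{xx}>0$ everywhere by Lemma 4.2. By (4.1) and a partition of unity, $\rho=\eta^Th$ with $\eta$ smooth. Hence Theorem 4.1 applies.

Conversely, apply (b) to $f=-\|x\|^2$. For $x,z\in M$, the inequality $F(x)\ge F(z)+F_x(z)(x-z)$ becomes

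$$-\big(F_x(z)+2z^T\big)(x-z)\ge\|x-z\|^2 .$$

This gives (a) at $z$. $\square$

On the sphere, the cost of convexity can be determined up to an absolute factor.

**Theorem 4.3.** Let $h=(\|x\|^2-1)/2$, and let $f$ be a polynomial of degree at most $k$ with $\max_Mf-\min_Mf=1$. In Theorem 4.1, with $p=2$ and $B=\mathbb R^n$, $F$ can be chosen so that $F_x$ has Lipschitz constant at most $C_2k^4$ on $\{\|x\|\le2\}$. Here $C_2$ is independent of $n$, $k$ and $f$. For all $n,k\ge2$ there is such an $f$ for which no choice gives a constant below $8k^4/\pi^4$.

Proof: Take $\rho=h$ and $g(x)=\chi(\|x\|)\big(f(x/\|x\|)-f^*\big)$. Here $\chi$ is a fixed smooth function supported in $[1/2,3/2]$, with $0\le\chi\le1$ and $\chi(1)=1$.

Every line lies in a plane through the origin. In polar coordinates on that plane, $g$ is $\chi$ times a trigonometric polynomial of degree at most $k$ with values in $[0,1]$. By Bernstein's inequality, the directional derivatives of $g$ of order $j\le4$ are $O(k^j)$. Here and below the constants are absolute. Hence $A=O(k^4)$, and one can take $K=2\sqrt A+1=O(k^2)$.

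Scale $V$ down so that it and its first two derivatives have norm at most 1 on $\{\|x\|\le3\}$. On that ball the convex functions $4K\rho$, $V$, $u$, $R$ and $U$ are $O(k^2)$ in absolute value. So $\ell=O(k^2)$ for $D=\{\|x\|\le2\}$. Lemma 4.2, (4.4) and (4.5) give $C_1=O(k^4)$. The end of step 5 then gives the Lipschitz constant $O(\ell^2+C_1)=O(k^4)$.

For the lower bound, take $f=\frac12\big(1-\operatorname{Re}(x_1+ix_2)^k\big)$. On the unit circle of the $(x_1,x_2)$-plane, $f$ vanishes at the angles $0$ and $2\pi/k$ and equals 1 at the angle $\pi/k$. At the midpoint of the two zeros, $F=0$ and $F_x=0$. This midpoint is at distance $1-\cos(\pi/k)\le\pi^2/(2k^2)$ from the point where $f=1$. Any Lipschitz constant $\Lambda$ of $F_x$ must therefore satisfy $1\le\Lambda\pi^4/(8k^4)$. $\square$

## 5. LIMITS OF CONVEXIFICATION.

Throughout this section $x^*$ is a regular point and $d=n-m$. After an affine change of variables, $x^*=0$ and $x=(y,z)$ with $y\in\mathbb R^d$, and $M$ is parametrized near $0$ by

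$$\varphi(y)=(y,\zeta(y)),\qquad\zeta(0)=0,\quad\zeta_y(0)=0 .$$

The function $\zeta$ is as smooth as $h$. Differentiating $h(\varphi(y))=0$ twice shows that (C) holds exactly when the span of the matrices $(\zeta_i)_{yy}(0)$ contains a positive definite matrix. The objectives constructed below depend only on $y$. Coordinate vectors are denoted by $e_i$.

### 5.1. Necessity of the Curvature Condition.

**Theorem 5.1.** Let $h\in C^{3,1}$ and $d\ge2$, and suppose that (C) fails at $x^*$. Then there is a polynomial $f$ of degree four, with a strict local minimum on $M$ at $x^*$, for which no multiplier function convexifies (P).

Proof: By separation there is a nonzero matrix $Q\ge0$ with $\operatorname{tr}\big(Q(\zeta_i)_{yy}(0)\big)=0$ for all $i$. After a linear change of $y$, $Q=\operatorname{diag}(1,\dots,1,0,\dots,0)$ with rank $r\ge1$.

Let $Y$ be a random vector in $\mathbb R^d$ that takes finitely many values, has mean $e_d$, and has covariance proportional to $Q$. Taylor's formula gives, as $\tau\downarrow0$,

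$$E\varphi(\tau Y)-\varphi(\tau e_d)=O(\tau^j)\tag{5.1}$$

with $j=3$. If also $E(Y^{\otimes3})=e_d^{\otimes3}$, then (5.1) holds with $j=4$.

Suppose that $F$ is convex near $0$, and let $\xi_\tau$ be a subgradient at $\varphi(\tau e_d)$. Since $F$ is differentiable at $0$ with zero gradient, $\xi_\tau\to0$. As $F=f$ on $M$,

$$Ef(\tau Y)-f(\tau e_d)\ge\xi_\tau\big(E\varphi(\tau Y)-\varphi(\tau e_d)\big)=o(\tau^j).\tag{5.2}$$

It remains to find $f$ and $Y$ that violate (5.2). Let $\omega_i$ be independent random signs of mean zero.

If $r<d$, take

$$Y=e_d+\sum_{i\le r}\omega_ie_i,\qquad f=(y_d-y_1^2)^2+\|y\|^4 .$$

The left side of (5.2) is $-2\tau^3+O(\tau^4)$, which contradicts (5.2) with $j=3$.

If $r=d$, let $t$ be independent of the signs, equal to $2$ with probability $4/5$ and to $-3$ with probability $1/5$. Then $Et=1$, $Et^2=5$ and $Et^3=1$. Put

$$Y_d=t,\qquad Y_i=\omega_i\sqrt{t^2-1}\quad(i<d).$$

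The mean is $e_d$ and the covariance is $4I$. Moreover $EY_d^3=1$, and $EY_i^2Y_d=E(t^3-t)=0$ for $i<d$. All other third moments vanish by symmetry. Thus (5.2) holds with $j=4$. Take

$$f=(8y_d^2-9y_1^2)^2+\frac{\|y\|^4}{81d^2}.$$

Then $f(e_d)\ge64$. Since $\|Y\|^2\le9d$, one has $Ef(Y)\le E(9-t^2)^2+1=21$. The left side of (5.2) is therefore at most $-43\tau^4$, again a contradiction. $\square$

Theorem 5.1 and the corollary of Theorem 4.1 together answer the question of section 1.

**Theorem 5.2.** Let $h\in C^{3,1}$, let $x^*$ be regular, and let $n-m\ge2$. The following are equivalent.

(a) Some linear objective has a nonsingular minimum at $x^*$.

(b) For every $f\in C^{3,1}$ with a local minimum on $M$ at $x^*$, some Lipschitz multiplier function convexifies (P), with $F\in C^{1,1}$.

(c) For every polynomial $f$ of degree four with a strict local minimum on $M$ at $x^*$, some multiplier function convexifies (P).

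### 5.2. The Smoothness Cannot Be Improved.

The next theorem holds for every smooth constraint, whatever its curvature. In particular, the twice differentiable multiplier functions of [5] never suffice for all strict minima when $d\ge2$.

**Theorem 5.3.** Let $h\in C^\infty$ and $d\ge2$. There are polynomials $f_0$ and $f_1$ with a local minimum on $M$ at $x^*$, strict in the case of $f_1$, such that the following holds whenever a multiplier function $\tilde\mu$ makes $F$ convex near $x^*$.

(i) For $f=f_0$, $\tilde\mu$ is not differentiable at $x^*$, and $F$ is not twice differentiable at $x^*$.

(ii) For $f=f_1$, $\tilde\mu$ is not twice differentiable at $x^*$, and $F$ is not $C^2$ in any neighbourhood of $x^*$.

Proof: Let $a_1,a_2,\dots\in\mathbb R^n$ be the Taylor coefficients of $\varphi(te_1)$. Choose $N\ge2$ with $a_N$ in the span of $a_1,\dots,a_{N-1}$. Consider the feasible curve

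$$\gamma(t)=\varphi(te_1+t^Ne_2)=\sum_{k=1}^N\gamma_kt^k+O(t^{N+1}).$$

Here $\gamma_k=a_k$ for $k<N$, and $\gamma_N=a_N+e_2$. Hence

$$e_2=\sum_{k=1}^N\beta_k\gamma_k\tag{5.3}$$

for some numbers $\beta_k$. Put

$$f_0=(y_2-y_1^N)^2+\sum_{i\ge3}y_i^2,\qquad f_1=f_0+y_1^{6N+2}.$$

Suppose that one of the four assertions is false. Since $F\ge0$ near $0$, there is then a matrix $J$ with

$$F(x)=\|Jx\|^2+o(\|x\|^2).\tag{5.4}$$

Evaluation at $\varphi(te_2)$ gives $\|Je_2\|=1$.

For $f_0$, convexity forces $F=0$ on the segment from $0$ to $\gamma(t)$. Thus $J\gamma(t)=0$ for all small $t$. By (5.3), $Je_2=0$, a contradiction.

For $f_1$, suppose first that $\tilde\mu$ is twice differentiable at $0$. The remainder in (5.4) is then $O(\|x\|^3)$. Convexity gives $F(t^{2N}\gamma(t))\le t^{6N+2}$, and so $\|J\gamma(t)\|^2=O(t^{2N+2})$. Hence $J\gamma_k=0$ for $k\le N$, and again $Je_2=0$.

Suppose finally that $F$ is $C^2$ near $0$ for $f_1$. The Vandermonde system

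$$\sum_{j=0}^Nw_j=0,\qquad\sum_{j=0}^Nw_jj^k=\beta_k\tau^{N-k}\quad(1\le k\le N)$$

has a solution that stays bounded as $\tau\downarrow0$. Let $b$ be the mean of the points $\gamma(j\tau)$, $0\le j\le N$. By (5.3),

$$v=\varepsilon\sum_jw_j\gamma(j\tau)=\varepsilon\tau^Ne_2+O(\tau^{N+1}).$$

For a small fixed $\varepsilon>0$, both $b+v$ and $b-v$ lie in the convex hull of these points. Therefore

$$F(b+v)+F(b-v)-2F(b)\le2(N\tau)^{6N+2}.$$

By continuity of $F_{xx}$, the left side equals $(2+o(1))\varepsilon^2\tau^{2N}$. This is impossible for small $\tau$. $\square$

The loss of half the derivatives in Theorem 4.1 is also unavoidable.

**Theorem 5.4.** Let $1<p<2$. There is an $f\in\mathrm{Lip}(2p)$, with a strict local minimum on $M$ at $x^*$, for which no multiplier function makes $F$ both convex and of class $\mathrm{Lip}(q)$ near $x^*$, for any $q>p$.

Proof: It suffices to consider $q\le2$. Take

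$$f=\|y\|^{2p}\sin^2(\log\|y\|)+\exp(-1/\|y\|^2),\qquad f(0)=0 .$$

Its derivatives of order $j$ are $O(\|y\|^{2p-j})$ near $0$, so $f\in\mathrm{Lip}(2p)$. Let $s=\exp(-\pi/2)$, and let $t$ tend to zero through the values $\exp(-k\pi)$, $k=1,2,\dots$. Put $b=s\varphi(te_1)$ and $v=\varphi(ste_1)-b=O(t^2)$. Convexity gives $F(b)\le\exp(-1/t^2)$. If $F\in\mathrm{Lip}(q)$, then, since $F\ge0$,

$$(st)^{2p}\le F(b+v)+F(b-v)\le2F(b)+O(\|v\|^q)=O(t^{2q}),$$

which is false. $\square$

### 5.3. The Penalty Parameter.

At a nonsingular minimum, the constant multiplier gives local convexity for all large $c$. At a singular minimum where (C) holds, too large a penalty always destroys convexity.

**Theorem 5.5.** Let $f,h\in C^{3,1}$, and let (C) hold at a singular local minimum $x^*$. There is a number $\Delta$ such that, for every multiplier function, the values of $c$ for which $F$ is convex near $x^*$ lie in an interval of length $\Delta$.

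Proof: Assume $f(0)=0$. Since the minimum is singular, there is a vector $v\ne0$ for which $f(\varphi(tv))$ has zero second derivative at $t=0$. Minimality forces the third derivative to vanish too, so $f(\varphi(tv))\le C_3t^4$ for small $t$. Let $b$ be the midpoint of $\varphi(tv)$ and $\varphi(-tv)$. Then

$$\eta^Th(b)=-\tfrac12t^2\,v^T(\eta^Th)_{yy}(0)v+o(t^2).$$

By (C), $\|h(b)\|\ge at^2$ for some $a>0$ and all small $t$. Suppose that $c'<c''$ give locally convex functions $F'$ and $F''$. For small $t$ one has $F'(b)\ge0$ and $F''(b)\le C_3t^4$. Hence $(c''-c')a^2t^4\le C_3t^4$, and one can take $\Delta=C_3/a^2$. $\square$

## 6. SUMMARY AND DISCUSSION.

For $C^{3,1}$ data, the results give an optimality condition that is both necessary and sufficient. A regular point where (C) holds is a local minimum exactly when some Lipschitz $\tilde\mu$ makes $F$ stationary there and convex nearby. No growth condition is needed, and the minimum need not be isolated. By Theorem 5.2, (C) is the weakest assumption on the constraints with this property when $n-m\ge2$.

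Hypothesis (b) of Theorem 4.1 holds on all of $\mathbb R^n$ whenever a linear combination of the constraints is a strictly convex quadratic. This covers orthogonality constraints $X^TX=I$, and the test problems POW and PAV of [1]. If such a problem has $C^{3,1}$ data and a unique global minimum, and this minimum is regular, then $F$ has no other stationary point. By comparison, Theorem 4.4 of [1] requires a nonsingular minimum and does not exclude further local minima. Locally, any regular problem can be made to satisfy (C) by adding one variable and the constraint $\|x\|^2+x_{n+1}^2=r^2$, with $r>\|x^*\|$.

These are existence results, and no numerical method is claimed. The construction uses $f^*$ and the set of minima, much as the global theorem in [1] uses $\mu^*$.
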